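# Multi-armed Bandits with Side Observations When Each User's Action Can Rarely Change

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In each of $T$ rounds, an agent picks one of $M$ actions for every user of a connected social network, and each pick also reveals how the user's neighbors value that action. We ask what regret is attainable when no user's action may change more than $s$ times. For an isolated user, the minimax regret is known to be $T^{1/(2-2^{-k})}$ up to logarithms, with $k=\lfloor (s-1)/(M-1)\rfloor$. We obtain three results for networks: 1) Sublinear regret is possible exactly when there are $M$ dominating sets such that no user lies in more than $s$ of them. 2) If some user has at least $M-1$ neighbors, we determine the exponent for every $s$. For $s\ge M\ge 3$ it is given by $k=1+\lfloor (s-2)/(M-2)\rfloor$, whatever the rest of the network looks like. 3) On every connected network, the maximum degree locates each later threshold to within an error independent of $M$. A single well-connected user thus reduces the number of changes needed by users arbitrarily far from her.**

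## I. Introduction

Buccapatnam, Eryilmaz, and Shroff [1] introduced a multi-armed bandit (MAB) model of recommendation in a social network. All users are served in every round, and an action shown to one user is also evaluated by her neighbors. They showed that the cost of exploration is governed by a fractional domination linear program (LP).

The policies in [1] put no limit on how often a user's recommendation changes. When the action is a price plan, an interface, or a subscription offer, a user tolerates only a few changes. The network ought to help here, since a user can learn about an action without ever being moved to it. However, a neighbor who has found her own favorite is expensive to experiment on, and she has a limit of her own. We therefore ask: *how many changes per user does the network save, and which features of the network matter?*

Let $\beta_k=1/(2-2^{-k})$, so that $\beta_0,\beta_1,\beta_2,\ldots=1,\frac23,\frac47,\ldots$ An isolated user needs $k(M-1)+1$ switches to reach regret $\tilde O(T^{\beta_k})$ [2]. For a connected network with maximum degree $D$, we prove the following.

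- The first threshold is a covering number $\rho(G,M)$ related to the domatic number. Regret is linear below it and $\tilde O(T^{2/3})$ from it onward.
- If $D\ge M-1$, then for every $k\ge2$, *exactly $(k-1)(M-2)+2$ switches per user are necessary and sufficient* for regret $\tilde O(T^{\beta_k})$. With one switch fewer, regret is $\Omega(T^{\beta_{k-1}})$. The thresholds are also exact for all $M$ when some user is adjacent to everyone.
- In general, the $k$-th threshold is $(k-1)M+M/(D+1)+O(kD)$ for $k\ge2$. The upper bound comes from a policy, called Relay, that passes exploration duties outward from a user of maximum degree.

Section II sets up the problem and Section III reviews earlier work. Section IV contains the results and their proofs. Section V compares some networks, and Section VI lists what remains open.

## II. Model

Let $\mathcal N=\{1,\ldots,N\}$ be the users and $\mathcal M=\{1,\ldots,M\}$ the actions, with $N,M\ge2$. The network $G$ is known, undirected, and connected. The set $\mathcal N_i$ consists of $i$ and her neighbors, and $D=\max_i|\mathcal N_i|-1$.

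In round $t\le T$, a possibly randomized policy chooses an action $\phi_i(t)$ for each user $i$, based on past observations. We say that $i$ *plays* this action. If $i$ plays $a$, the agent earns $X_{ia}(t)$ and observes $X_{ja}(t)$ for all $j\in\mathcal N_i$. We say that these users *observe* $a$. The variables $X_{ia}(t)\in[0,1]$ are independent and are identically distributed over time, with unknown means $\mu_{ia}$. Different users' means are unrelated. The horizon $T$ is known.

**Definition 1:** *(Budget and regret)* User $i$ *switches* in round $t\ge2$ if $\phi_i(t)\ne\phi_i(t-1)$. A policy has *budget* $s$ if, on every history, each user switches at most $s$ times. The minimax regret is

$$R_s(T)=\inf_{\boldsymbol\phi}\ \sup\ \mathbb E\sum_{t=1}^T\sum_{i\in\mathcal N}\Big(\max_a\mu_{ia}-\mu_{i\phi_i(t)}\Big),$$

where the infimum is over policies with budget $s$ and the supremum is over reward distributions.

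Throughout, $G$, $M$, and $s$ are fixed and $T\to\infty$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, which in our results are at most $\sqrt{\log T}$.

**Definition 2:** *(Covering lists)* Nonempty lists $\mathcal L_i\subseteq\mathcal M$ are *covering* if $\bigcup_{j\in\mathcal N_i}\mathcal L_j=\mathcal M$ for every $i$. Let $\rho(G,M)$ be the least value of $\max_i|\mathcal L_i|$ over covering lists.

Equivalently, $\rho(G,M)$ is the least $r$ for which there are $M$ dominating sets, with repetition allowed, such that no user lies in more than $r$ of them. Two-coloring a spanning tree shows that $\rho(G,M)\le\lceil M/2\rceil$.

**Definition 3:** The *fractional domatic number* is $d_f(G)=\sup_M M/\rho(G,M)$.

Since $\rho$ is subadditive in $M$, we have $\rho(G,M)/M\to1/d_f(G)$.

## III. Related Work

The feedback model is that of [1], which also observes that a user explores an action for free when it is optimal for one of her neighbors. Dominating sets guide exploration in the related models of [3] and [4]. None of these works limits switching.

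The closest result is due to Simchi-Levi and Xu [2]. For one user and $s\ge1$, they prove that the minimax regret is $\tilde\Theta(T^{\beta_q})$ with $q=\lfloor(s-1)/(M-1)\rfloor$. Running their policy separately for each user gives the best earlier guarantee that we know for our problem. When $D\ge M-1$, our exponent is strictly smaller at every budget that permits sublinear regret.

We borrow two techniques. The elimination schedule in Section IV-B comes from work on limited switching and batched bandits [5], [6], [7]. The idea behind Lemma 1, that a good policy must cover the actions once per time scale and keep a last switch in reserve, comes from [2]. The new parts are the arguments that choose the neighbors' preferences against the policy, and the Relay policy.

Switching has also been combined with feedback graphs [8], [9], [10]. There the losses are adversarial, the graph is on the actions of one learner, and switches are penalized rather than capped. Covering lists are known in graph theory as $r$-configurations [11]. See [12] for the fractional domatic number.

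## IV. Main Results

We first prove lower bounds, then give policies, and finally combine the two. Put $v=\lceil M/(D+1)\rceil$ and, for $k\ge2$,

$$U_k=v+(k-1)(M-2)+1,$$

$$L_k=\max\Big\{\lceil M/N\rceil+(k-1)(M-2)+1,\ \ v+(k-1)(M-1-D)\Big\}.$$

### A. Lower Bounds

We use three kinds of Bernoulli instances. In $\mu^0$, all means are $1/2$. For $b\in\mathcal M^N$, the instance $\mu^b$ raises the mean of every pair $(j,b_j)$ to $3/4$. The instance $\mu^{i,b}$ does so only for $j\ne i$, so that user $i$ is indifferent.

Regard the successive observations of each user-action pair as being read from an i.i.d. sequence. An event that depends on no observation of a pair has the same probability whatever the mean of that pair.

More generally, let $\nu$ be obtained from $\mu$ by moving one mean from $1/2$ to $1/2\pm\epsilon$, with $\epsilon\le1/4$. If an event $E$ depends on that pair only through its first $n$ observations, then

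$$\mathbb P_\mu(E)^2\le e^{6n\epsilon^2}\,\mathbb P_\nu(E).\tag{1}$$

This follows from the Cauchy–Schwarz inequality, because the likelihood ratio of these observations has second moment at most $(1+16\epsilon^2/3)^n$ under $\nu$.

Fix $k\ge1$, and set

$$Z=T^{\beta_{k-1}},\qquad t_p=\big\lfloor Z^{2-2^{1-p}}/2\big\rfloor\quad(1\le p\le k).$$

Then $t_1=\lfloor Z/2\rfloor$, $t_k=\lfloor T/2\rfloor$, and $(t_p-t_{p-1})/\sqrt{t_{p-1}}=\Theta(Z)$. For $p\ge 2$, call $(t_{p-1},t_p]$ *window* $p$.

**Lemma 1:** Suppose that, along some sequence of horizons, policies with budget $s$ have worst-case regret $R=o(Z)$. Then each of the following holds with probability $1-o(1)$.

(a) On any of the instances above, every user observes every action by round $t_1$.

(b) On $\mu^{i,b}$, let $F=\{b_j:j\in\mathcal N_i\setminus\{i\}\}$, and suppose that $k\ge2$ and $F\neq\mathcal M$. User $i$ plays every action outside $F$ in each of the windows $2,\ldots,k$.

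(c) In the setting of (b), let $\tau$ be the first round by which she has done so in window $k$. She has made at most $s-1$ switches by round $\tau$.

*Proof:* (a) The event that $j$ does not observe $a$ by round $t_1$ keeps its probability when $\mu_{ja}$ is changed to $1$. On the changed instance, this event causes regret at least $t_1/4$. Its probability is therefore at most $4R/t_1=o(1)$.

(b) Fix $a\notin F$ and a window $p$. Each play of $a$ by a neighbor of $i$ costs $1/4$. So the neighbors play $a$ more than $t_1$ times with probability at most $4R/t_1=o(1)$.

Let $E$ be the event that they play $a$ at most $t_1$ times by round $t_p$, and that $i$ does not play $a$ in window $p$. It depends on the pair $(i,a)$ only through its first $2t_{p-1}$ observations. Obtain $\nu$ by raising $\mu_{ia}$ by $\epsilon=1/(4\sqrt{t_{p-1}})$. Then $R\ge\mathbb P_\nu(E)\,\epsilon\,(t_p-t_{p-1})$, so $\mathbb P_\nu(E)=o(1)$. By (1), $E$ has probability $o(1)$ on $\mu^{i,b}$.

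(c) Fix $a\notin F$. Let $E$ be the event that $\tau\le t_k$, that $\phi_i(\tau)=a$, that $i$ has made $s$ switches by round $\tau$, and that her neighbors play $a$ at most $t_1$ times before $\tau$. On $E$, round $\tau$ is her first play of $a$ in window $k$. Hence $E$ depends on $(i,a)$ only through its first $2t_{k-1}$ observations.

Obtain $\nu$ by lowering $\mu_{ia}$ by $\epsilon=1/(4\sqrt{t_{k-1}})$. On $E$ she must play $a$ until the end, so $R\ge\mathbb P_\nu(E)\,\epsilon T/2$. Since $\epsilon T=\Theta(Z)$, we conclude as in (b). ■

**Proposition 1:** If $s<\rho(G,M)$, then $R_s(T)=\Omega(T)$.

*Proof:* Given a policy, choose $b$ so that its first action vector equals $b$ with probability at least $M^{-N}$. If $s=0$, an instance in which user 1 prefers an action other than $b_1$ gives linear regret.

Let $s\ge1$, and suppose that the regret is $o(T)$ along a sequence of horizons. Apply Lemma 1(a) with $k=1$ on $\mu^b$. With probability $1-o(1)$, the sets $\mathcal L_j$ of actions played by round $t_1$ are covering. Also with probability $1-o(1)$, every user $j$ plays $b_j$ at some time after $t_1$, since failing to do so costs at least $T/8$.

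So there is a history on which the sets $\mathcal L_j$ are covering and every $j$ starts at $b_j$, visits all of $\mathcal L_j$, and returns to $b_j$. If $|\mathcal L_j|\ge2$, this takes at least $|\mathcal L_j|$ switches. Hence $\rho(G,M)\le s$. ■

For the later thresholds, we wait until the policy has spent switches on some user. We then give everyone else a favorite that she has not yet observed, which leaves that user to continue almost alone.

**Proposition 2:** If $k\ge2$ and $s<L_k$, then $R_s(T)=\Omega(T^{\beta_{k-1}})$.

*Proof:* If the conclusion fails, Lemma 1 applies. We show that $s$ is then at least each term in $L_k$.

*First term.* On $\mu^0$, with probability $1-o(1)$, every action is played by round $t_1$. Credit each action to one user who plays it in the first round in which anyone does. Some user is credited with at least $\lceil M/N\rceil$ actions. Consider the last of these. It follows that, for some pair $(i,a)$, the following event has probability at least $1/(2NM)$:

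> Action $a$ is first played in a round $\sigma\le t_1$, user $i$ plays it in that round, and she has made at least $\lceil M/N\rceil-1$ switches by then.

This event depends on no observation of $a$. It therefore has the same probability on $\mu^{i,b}$ with $b=(a,\ldots,a)$, for which $F=\{a\}$. For large $T$, it intersects the events of Lemma 1(b) and (c).

On the intersection, $i$ plays $a$ in round $\sigma$ and all other actions in window 2, which takes $M-1$ more switches. Covering the actions outside $F$ takes $M-2$ switches inside each later window, and one switch remains afterward. Thus

$$s\ge(\lceil M/N\rceil-1)+(M-1)+(k-2)(M-2)+1,$$

which is the first term.

*Second term.* This term is nonpositive if $M\le D$, so let $M>D$. On $\mu^0$, let $\sigma$ be the first round at whose end some user has observed all actions. Some user in her neighborhood, possibly herself, has played at least $v$ distinct actions by then. Moreover, every user has an action that she did not observe before round $\sigma$. So for some $i$ and $b$, the following event has probability at least $1/(2NM^N)$:

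> We have $\sigma\le t_1$, user $i$ has made at least $v-1$ switches by round $\sigma$, and no user $j$ observes $b_j$ before round $\sigma$.

Whether $\sigma=t$ is determined by the actions of rounds $1,\ldots,t$. The event therefore depends on no observation of the pairs $(j,b_j)$, and it has the same probability on $\mu^{i,b}$. Here $|F|\le D$. Lemma 1 gives at least $M-D-1$ switches inside each of the $k-1$ windows, and one more in reserve. Hence $s\ge v+(k-1)(M-1-D)$. ■

### B. Staged Policies and the List Policy

Fix $k\ge1$. Now set $Z=T^{\beta_k}$ and $n_p=\lceil Z^{2-2^{1-p}}\rceil$, so that $n_{k+1}=T$.

Stage $p\in\{1,\ldots,k\}$ consists of *blocks* of $n_p$ rounds, and nobody switches inside a block. A user has *seen* action $a$ in stage $p$ once she has observed it throughout a block of that stage. Let $\hat\mu^p_{ia}$ be her sample mean over the first such block.

Each user has a set of *candidates*, initially $A_i^1=\mathcal M$. As soon as she has seen all of $A_i^p$ in stage $p$, the agent can compute

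$$A_i^{p+1}=\Big\{a\in A_i^p:\ \hat\mu^p_{ia}\ge\max_{a'\in A_i^p}\hat\mu^p_{ia'}-2\sqrt{\log T/n_p}\Big\}.$$

Call a policy *$k$-staged* if it satisfies three conditions:

- Each stage has $O(NM)$ blocks.
- In stage $p$, each user $i$ plays only members of $A_i^p$ and sees all of them.
- After stage $k$, she plays a fixed member of $A_i^{k+1}$.

**Lemma 2:** A $k$-staged policy has regret $O(kN^2M\,T^{\beta_k}\sqrt{\log T})$.

*Proof:* The stages last $o(T)$ rounds in total, so they fit within the horizon. The actions of a block are chosen before its samples are drawn. By Hoeffding's inequality, with probability at least $1-2kNM/T^2$, every $\hat\mu_{ia}^p$ is within $w_p=\sqrt{\log T/n_p}$ of its mean.

On this event, optimal actions are never eliminated, and each member of $A_i^{p+1}$ is within $4w_p$ of optimal. Stage 1 costs $O(N^2Mn_1)=O(N^2MZ)$. Stage $p+1$, or the final period if $p=k$, costs $O(N^2Mn_{p+1}w_p)=O(N^2MZ\sqrt{\log T})$. ■

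**Proposition 3:** If $s\ge\rho(G,M)$, then $R_s(T)=\tilde O(T^{2/3})$.

*Proof:* The *List policy* takes optimal covering lists. Each user runs through her list in stage 1 and then plays a member of $A_i^2$. This policy is 1-staged, and user $i$ switches at most $|\mathcal L_i|$ times. ■

### C. The Relay Policy

Let $M\ge3$ and $k\ge2$. The idea is as follows. Once a user's candidates are known, she can supply each action to her neighbors in one of the first two stages. She can play a candidate in stage 2, and any action in stage 1. A neighbor then needs to play each action only in the other stage. The neighbor's candidates become known while stage 1 is still running, so she can do the same for the next user. Two stages thus cost each user about one pass through the actions.

Let the *hub* $h$ be a user with $D$ neighbors. Take a breadth-first spanning tree rooted at $h$, and let $\pi(i)$ be the parent of $i$. Fix a child $h'$ of $h$ and put $\pi(h)=h'$. Order the users as $h$, then $h'$, then the others, with parents before children.

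Every stage begins with a block in which users keep their current actions. In a *move*, one user switches and a new block is run. Let $y_i^p$ be the action on which $i$ begins stage $p$.

---

**Algorithm 1: Relay**

**Stage 1, opening.** Partition $\mathcal M$ into at most $D+1$ lists of size at most $v$. Give one list to $h$ and the others to distinct neighbors of $h$. These users run through their lists. Every other user stays on an action different from the one on which her parent finishes. Let $x_i$ be the action of $i$ at the end of the opening. Then $x_i\ne x_{\pi(i)}$, and $A_h^2$ is known.

**Stage 1, relay.** Users take turns in order. Let $Q_i$ be the set of actions that $i$ has played in her turn, including $x_i$. Her turn also fixes a *duty set* $S_i\subseteq A_i^2$.

- **R1.** If $i\ne h$, put $W_i=\mathcal M\setminus S_{\pi(i)}$. She moves through the actions outside $Q_{\pi(i)}\cup\{x_i\}$, finishing in $W_i$ if one of them lies there. The hub makes no move and has $W_h=\mathcal M$. Let $q_i$ be the number of moves and $e_i$ the action reached. Now $A_i^2$ is known.
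- **R2.** If $A_i^2=\mathcal M$, she stays on $e_i$. The set $S_i$ consists of $e_i$ and $M-2-q_i$ other actions, as many as possible from $W_i$.
- **R3.** If $A_i^2\ne\mathcal M$, put $S_i=A_i^2\cap W_i$. If this is empty, let $S_i$ instead consist of one member of $A_i^2$, different from the current action of $\pi(i)$ if possible. While $|Q_i|+|S_i|<M$, she moves to an action outside $Q_i$. She then moves into $S_i$, unless she is already there.

*Exception.* If $A_h^2=\mathcal M$, then $h'$ takes her turn before $h$, using $Q_h=\{x_h\}$ and $W_{h'}=\emptyset$. The hub then uses $W_h=\mathcal M\setminus\{y_{h'}^2\}$.

**Stages $p=2,\ldots,k$.** Users take turns in order, starting with $h$.

- **T1.** If $p=2$, user $i$ moves through the rest of $S_i$.
- **T2.** She moves through the candidates that she has not yet seen in this stage. Let $z_i^p$ be her action afterward. Now $A_i^{p+1}$ is known.
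- **T3.** If $z_i^p\notin A_i^{p+1}$, she moves to a member of $A_i^{p+1}$, different from the current action of $\pi(i)$ if possible.

Nobody moves after stage $k$.

---

We record what happens under the exception. There $q_{h'}=M-2$ and $e_{h'}\ne x_h$, so R2 and R3 give

$$S_{h'}=\{y_{h'}^2\},\qquad y_{h'}^2\ne x_h\ \text{ unless }A_{h'}^2=\{x_h\},\qquad S_h=\mathcal M\setminus\{y_{h'}^2\}\ \text{ if }y^2_{h'}\ne x_h.\tag{2}$$

Let $u_i^p$ be the number of moves of $i$ from the end of the opening through step T2 of stage $p$.

**Lemma 3:** The relay is well defined, and $u_i^2\le M-1$ for every user $i$. If $A_i^2=\mathcal M$ and $i$ makes no T2 move in stage 2, then $u_i^2=M-2$.

*Proof:* We show by induction over the turns that

$$q_i\le M-2,\qquad q_i+|W_i\setminus\{e_i\}|\le M-1,\tag{3}$$

$$y_i^2\in Q_i\cap S_i,\qquad |Q_i|+|S_i|\ge M.\tag{4}$$

The inequalities (3) are immediate for $h$, and for $h'$ under the exception. For any other user, put $P=\mathcal M\setminus Q_{\pi(i)}$, so that $q_i=|P\setminus\{x_i\}|$. The set $P\setminus\{x_i\}$ omits the two distinct actions $x_i$ and $x_{\pi(i)}$, so $q_i\le M-2$.

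By (4) for the parent, $|P|+|W_i|\le M$. If this inequality is strict, (3) follows. If it is an equality, then $|P\cap W_i|=|Q_{\pi(i)}\cap S_{\pi(i)}|\ge1$. In that case either $x_i\in P$ or R1 finishes in $W_i$, and (3) follows again.

Given (3), step R2 is well defined and yields $|Q_i|+|S_i|=(q_i+1)+(M-1-q_i)=M$. Step R3 ensures (4) by construction. This completes the induction.

When her turn in stage 2 begins, $i$ has already seen all her candidates outside $W_i$. In general, this is because her parent has played $S_{\pi(i)}$. Under the exception, it follows from (2) for $h'$, and from the first block of the stage for $h$. So her T2 moves go to members of $(A_i^2\cap W_i)\setminus S_i$.

If $A_i^2=\mathcal M$, steps R1 and T1 take $q_i+(M-2-q_i)=M-2$ moves. By (3), $|W_i\setminus S_i|\le1$, so T2 takes at most one more.

If $A_i^2\ne\mathcal M$, there is no T2 move. When the loop in R3 makes no move, $u_i^2=q_i+|S_i\setminus\{e_i\}|\le M-1$ by (3). Otherwise she has made $M-|S_i|-1$ moves when the loop ends, and she makes at most $|S_i|$ more. ■

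In a later stage, a user needs $M-1$ moves only if her parent's starting action is of no use to her. The next proof shows that she has then saved a move in the preceding stage.

**Proposition 4:** Let $M\ge3$ and $k\ge2$. The Relay policy is $k$-staged and has budget $U_k$. Hence $R_s(T)=\tilde O(T^{\beta_k})$ for $s\ge U_k$.

*Proof:* Every user begins each stage on a candidate, by (4) and T3. She moves only to candidates, sees all of them, and makes $O(M)$ moves per stage. So the policy is $k$-staged.

Call $i$ *active* in stage $p$ if $|A_i^p|\ge2$. We claim that

$$u_i^p\le(p-1)(M-2)+1\quad\text{if $p=2$ or $i$ is active in stage $p\geq 3$.}\tag{5}$$

Take the last $p\le k$ to which (5) applies. After step T2 of that stage, $i$ moves at most once, in T3. The opening takes at most $v-1$ moves. So (5) bounds her total by $(v-1)+(k-1)(M-2)+2=U_k$.

Lemma 3 gives (5) for $p=2$. For $p\ge2$, let $d_i^{p+1}=u_i^{p+1}-u_i^p$. This counts the T3 move of stage $p$ and the T2 moves of stage $p+1$. These moves go to distinct members of $A_i^{p+1}\setminus\{z_i^p\}$, and $z_i^p\in A_i^p$. Therefore

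$$d_i^{p+1}\le|A_i^p|-1.\tag{6}$$

*Users other than the hub.* The parent's turn comes first, so during the turn of $i$ in stage $p$ the parent is playing $y_{\pi(i)}^{p+1}$. Call $i$ *exposed* in stage $p$ if $A_i^p=\mathcal M$ and $z_i^p=y_{\pi(i)}^{p+1}$. Suppose that $i$ is active in stage $p+1$ and that (5) holds through stage $p$.

If she is not exposed, then $d_i^{p+1}\le M-2$. When $A_i^p\ne\mathcal M$, this is (6). Otherwise $y_{\pi(i)}^{p+1}\ne z_i^p$, and she moves to neither of these two actions. Indeed, T3 avoids $y_{\pi(i)}^{p+1}$ because she remains active, and she sees that action in the first block of stage $p+1$.

If she is exposed, she made no T2 move in stage $p$, because such moves go to unseen actions and she had seen $y_{\pi(i)}^{p+1}$. For $p=2$, Lemma 3 gives $u_i^2=M-2$. For $p\ge3$, she also made no T3 move in stage $p-1$, since $A_i^p=\mathcal M$. Then, as $M\ge3$,

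$$u_i^p=u_i^{p-1}\le(p-2)(M-2)+1\le(p-1)(M-2).$$

An exposed user therefore has $u_i^p\le(p-1)(M-2)$, while $d_i^{p+1}\le M-1$. So (5) holds in stage $p+1$ whether or not she is exposed.

*The hub.* Put $d_h^2=u_h^2$. Every $d_h^p$ is at most $M-1$, so it suffices to show that equality holds in at most one stage in which $h$ is active. Let $p$ be the first such stage. If $A_h^p\ne\mathcal M$, then (6) excludes any later one.

Suppose that $A_h^p=\mathcal M$. Then the exception applied, and $h$ has made no relay move and no T3 move before stage $p$. In any stage $\ell\ge2$ that $h$ and $h'$ begin on different actions, steps T1 and T2 do not take $h$ to $y_{h'}^\ell$. This follows from (2) and the fact that she sees this action in the first block. Since $d_h^p=M-1$, we conclude that $y_h^p=y_{h'}^p$.

Next, $h'$ is not active in stage $p$. For if she were, we would have $y_h^\ell\ne y_{h'}^\ell$ for all $2\le\ell\le p$, by the following induction. The case $\ell=2$ is (2). If the two begin a stage $\ell<p$ on different actions, then $y_h^{\ell+1}\ne y_{h'}^\ell$ by the previous paragraph. Nor does $h'$ move to $y_h^{\ell+1}$, since she has no T1 move, T2 skips seen actions, and T3 avoids the hub's action.

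Hence $h'$ plays $y_h^p$ forever. The hub leaves this action in stage $p$ and never returns to it while she remains active. So in each later stage $\ell$ in which she is active, the moves counted by $d_h^\ell$ avoid the two distinct actions $y_h^p$ and $z_h^{\ell-1}$. This gives $d_h^\ell\le M-2$ and proves (5). Lemma 2 gives the regret bound. ■

### D. The Minimax Regret

**Corollary 1:** Let $M\ge3$, and suppose that $D\ge M-1$ or $D=N-1$. Then, for every budget $s$,

$$R_s(T)=\begin{cases}\Theta(T),& s<\rho(G,M),\\ \tilde\Theta(T^{2/3}),&\rho(G,M)\le s<U_2,\\ \tilde\Theta(T^{\beta_k}),&U_k\le s<U_{k+1},\ k\ge2.\end{cases}$$

In particular, if $D\ge M-1$ and $s\ge M$, the exponent is $\beta_k$ with $k=1+\lfloor(s-2)/(M-2)\rfloor$.

*Proof:* In both cases $v=\lceil M/N\rceil$, so $L_k=U_k$. Apply Propositions 1–4. ■

**Corollary 2:** Fix any connected $G$ and any $\lambda>0$, and let $s=\lfloor\lambda M\rfloor$. For every sufficiently large $M$,

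$$R_s(T)=\begin{cases}\Theta(T),&\lambda<1/d_f(G),\\ \tilde\Theta(T^{2/3}),&1/d_f(G)<\lambda<1+\frac1{D+1},\\ \tilde\Theta(T^{\beta_k}),&k-1<\lambda-\frac1{D+1}<k,\ k\ge2.\end{cases}$$

*Proof:* We have $0\le U_k-L_k\le(k-1)(D-1)+1$. So $L_k/M$ and $U_k/M$ both tend to $k-1+1/(D+1)$, while $\rho(G,M)/M\to1/d_f(G)$. Apply Propositions 1–4. ■

The thresholds $U_k$ are $M-2$ apart, which suggests that they coincide when $M=2$. They do, although an isolated user needs $\Omega(\log\log T)$ switches for regret $\tilde O(\sqrt T)$ [2].

**Proposition 5:** For $M=2$ and any connected $G$, we have $R_0(T)=\Theta(T)$, $R_1(T)=\tilde\Theta(T^{2/3})$, and $R_s(T)=\tilde\Theta(\sqrt T)$ for $s\ge2$.

*Proof:* Here $\rho(G,2)=1$ and $L_2=2$, so Propositions 1–3 settle $s\le1$. The standard $\Omega(\sqrt T)$ lower bound holds even if all rewards are observed. It remains to give a policy with budget 2.

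An edge-minimal spanning subgraph without isolated users is a disjoint union of stars. Start their centers on action 1 and their leaves on action 2. A user *decides* after the first round $t$ at which her two sample means differ by more than $2\sqrt{\log T/t}$, and she plays the better action from then on. An undecided user switches exactly when all her neighbors in her star have decided on the action that she is playing.

Those neighbors never move again, so she switches at most once before deciding and at most once afterward. If an undecided user has an undecided neighbor in her star, neither has moved, and they play different actions. Otherwise, the switching rule ensures that one of these neighbors plays the action that she does not. So an undecided user observes both actions in every round.

By Hoeffding's inequality, with probability $1-O(N/T)$, all decisions are correct and any user undecided after round $t$ has a gap of at most $4\sqrt{\log T/t}$. Summing over $t$ gives regret $O(N\sqrt{T\log T})$. ■

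## V. Case Studies

**Case Study 1:** Let $N=M=12$. The table gives the least budget that attains each rate, up to logarithms. It also gives the value of the fractional domination LP of [1]. The first row is from [2], and ranges are the intervals $[L_k,U_k]$.

| Network | LP value | $T^{2/3}$ | $T^{4/7}$ | $T^{8/15}$ |
|---|---|---|---|---|
| No links | 12 | 12 | 23 | 34 |
| Cycle | 4 | 4 | 13–15 | 22–25 |
| Star | 1 | 6 | 12 | 22 |
| Complete | 1 | 1 | 12 | 22 |

The values of $\rho$ follow from $\rho\ge M/\min_i|\mathcal N_i|$ and from partitions into 3, 2, and 12 dominating sets.

The LP ranks the star above the cycle. Under a switching limit, the ranking depends on the budget. At $s=4$, the cycle has regret $\tilde\Theta(T^{2/3})$ and the star has linear regret. At $s=12$, the star has regret $\tilde\Theta(T^{4/7})$, while the cycle still has regret $\tilde\Theta(T^{2/3})$. For every $s\ge6$, the star has the same exponent as the complete network.

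**Case Study 2:** Let $M=30$ and let $G$ be a cycle of any fixed length. By Proposition 2, regret $o(T^{2/3})$ requires a budget of at least $37$. Now attach 27 new leaves to one user, so that $D=29$. By Corollary 1, a budget of $30$ gives regret $\tilde\Theta(T^{4/7})$ on the enlarged network. Users on the far side of the cycle have gained no neighbor. They benefit because they can wait for the relay to reach them before spending any switch.

## VI. Conclusion and Future Work

Under a per-user switching limit, two features of a connected network matter. Its covering lists decide whether learning is possible at all. Its maximum degree then locates the budgets at which the regret exponent improves. Once one user has $M-1$ neighbors, additional links move none of the later thresholds. Two questions remain open.

*Many actions and no universal user:* When $M>D+1$ and $D<N-1$, our bounds can leave the exponent undetermined for $L_k\le s<U_k$. This range contains at most $\min\{v-\lceil M/N\rceil,\ (k-1)(D-1)+1\}$ budgets.

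*Growing networks:* The relay is sequential, so its regret bound carries a factor $N^2$, and the constants in our lower bounds also depend on $N$. When $N$ grows with $T$, the distance from a user to the nearest hub may affect the rate.

## References

[1] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff, "Multi-armed bandits in the presence of side observations in social networks," in *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[2] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825. Preliminary version in *NeurIPS*, 2019.

[3] S. Buccapatnam, F. Liu, A. Eryilmaz, and N. B. Shroff, "Reward maximization under uncertainty: Leveraging side-observations on networks," arXiv:1704.07943, 2017.

[4] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," arXiv:1602.08886, 2016.

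[5] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *NIPS*, 2013.

[6] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, vol. 44, no. 2, 2016.

[7] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *NeurIPS*, 2019.

[8] A. Rangi and M. Franceschetti, "Online learning with feedback graphs and switching costs," arXiv:1810.09666, 2018.

[9] R. Arora, T. V. Marinov, and M. Mohri, "Bandits with feedback graphs and switching costs," arXiv:1907.12189, 2019.

[10] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren, "The price of partial information with switching costs: A complete characterization for feedback graphs," arXiv:2606.03851, 2026.

[11] S. Fujita, M. Yamashita, and T. Kameda, "A study on r-configurations: A resource assignment problem on graphs," *SIAM Journal on Discrete Mathematics*, vol. 13, no. 2, 2000.

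[12] M. Gadouleau, N. Harms, G. B. Mertzios, and V. Zamaraev, "Graphs with minimum fractional domatic number," *Discrete Applied Mathematics*, vol. 343, pp. 140–148, 2024.
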